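# Exact Fourier Bounds for Kernel Density Estimators under Pairwise Correlation Constraints, and Optimal Kernels in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform error of a kernel density estimator in $\mathbb R^n$ is often bounded through the $L_1$ norm of the Fourier transform of the kernel, an argument that uses only pairwise covariances. We show that the bound is asymptotically exact, constant included, in the worst case over stationary processes with a given bound on the sum of their pairwise maximal correlations. This holds for every continuous compactly supported density, under mild kernel conditions and for bandwidths with $b_T\to0$ and $Tb_T^{2n}\to\infty$. The extremal processes depend on the sample size $T$. When the Fourier norm is finite, we identify all limit laws of the normalized stochastic error, and the exact worst-case risk over densities with bounded Hessian. The best nonnegative kernel then solves an uncertainty problem, whose value we show tends to $1/\pi^2$ as $n\to\infty$. The Gaussian kernel gives $1/(2\pi)$, and the spherical Epanechnikov kernel gives $+\infty$ for $n\ge3$. As a by-product, the normalized Laue constant of positive definite densities tends to $4/\pi^2$.

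**Keywords:** Concentration inequalities, Kernel Estimator, Pairwise Independence, Optimal Kernel, Uncertainty Principle, Mellin Transform.

## 1 Introduction

Arvanitis [2], building on Vogel and Schettler [14], bounds the uniform error of a kernel density estimator under uniform mixing. The radius of his inequality contains a term of order $1/(\sqrt T b_T^n)$, proportional to the $L_1$ norm of the Fourier transform of the kernel, and a bias term proportional to the kernel's second moment. We ask whether this radius is the true error in some natural model, and which kernel makes it smallest.

The Fourier argument goes back to Parzen [12], and was used for time series by Bierens [6] and Andrews [1]. It is usually regarded as lossy, because independent and suitably mixing samples attain the rate $\sqrt{\log T/(Tb_T^n)}$ (see Giné and Guillou [8] and Hansen [9]). Those results use more than the laws of pairs of observations. We prove that, given only a bound on pairwise correlations, the Fourier argument asymptotically loses nothing. Pairwise independent sequences are known to violate the central limit theorem (see Janson [10]), but we know of no earlier matching lower bound for the Fourier constant.

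The choice of kernel thus becomes an extremal problem, in which the Fourier norm replaces the $L_2$ norm of Epanechnikov's problem. Elementary bounds place its high-dimensional value between $1/(2\pi e)$ and $1/(2\pi)$. We prove that it is $1/\pi^2$.

For this part we adapt the Mellin method by which OpenAI [11, Ch. 1] determined the asymptotic sign uncertainty radius $\sqrt n/\pi$. The maximum principle in a strip, the symmetric perturbation of the Gaussian's Mellin transform, and its saddle point analysis are ideas from that work. It concerns the last sign change of a Fourier eigenfunction. Here we need a moment inequality for all densities, and a nearly extremal eigenfunction that is positive everywhere.

Section 2 contains the exact concentration result, Section 3 treats risk and kernel choice, and Section 4 contains the proofs.

## 2 Exact Concentration under Pairwise Constraints

Given $x_1,\dots,x_T\in\mathbb R^n$ with common density $f$, and a bandwidth $b=b_T$, put

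$$f_T(y):=\frac1{Tb^n}\sum_{t=1}^TK\Big(\frac{x_t-y}{b}\Big),\qquad \bar f_T:=\mathbb Ef_T,\qquad Z_T:=\sqrt T\,b^n\,\|f_T-\bar f_T\|_\infty .$$

With $\hat K(\xi):=\int K(u)e^{-2\pi i\xi\cdot u}du$, define

$$A(K):=\int|\hat K(\xi)|\,d\xi\in(0,\infty],\qquad \sigma^2(K):=\int\|u\|^2K(u)\,du .$$

In the notation of [2], $A(K)=C_1/(2\pi)^n$.

**Assumption 1.** *(i) $K$ is a Lipschitz probability density, even in each coordinate, with $K(u)=O(\|u\|^{-n-3})$ at infinity. (ii) $b_T\to0$ and $Tb_T^{2n}\to\infty$.*

Let $\rho_k$ be the supremum of $|\mathrm{Corr}(g(x_0),h(x_k))|$ over square integrable $g,h$. For $\Lambda\ge1$, let $\mathcal P_\Lambda(f)$ be the class of strictly stationary processes with marginal density $f$ and

$$1+2\sum_{k\ge1}\rho_k\le\Lambda .$$

The case $\Lambda=1$ is pairwise independence. Since $\rho_k\le2\sqrt{\phi_k}$, the processes of [2] belong to the class with $\Lambda=1+4\sum_k\sqrt{\phi_k}$.

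**Theorem 1** (Exact Concentration). *Suppose that Assumption 1 holds, that $f$ is a continuous compactly supported density, and that $\Lambda\ge1$.*

**A.** *For every $T$ and every process in $\mathcal P_\Lambda(f)$,*
$$\mathbb EZ_T^2\le\Lambda A(K)^2. \tag{1}$$

**B.** *Whether or not $A(K)$ is finite,*
$$\lim_{T\to\infty}\ \sup_{\mathcal P_\Lambda(f)}\mathbb EZ_T=\sqrt\Lambda\,A(K). \tag{2}$$

**C.** *Let $A(K)<\infty$. A law $\nu$ on $[0,\infty)$ is the weak limit of $Z_T$ along some sequence of processes in $\mathcal P_\Lambda(f)$, one for each $T$, if and only if $\int z^2d\nu\le\Lambda A(K)^2$. In particular, for every $z>0$,*
$$\lim_{T\to\infty}\ \sup_{\mathcal P_\Lambda(f)}\mathbb P(Z_T>z)=\min\{1,\Lambda A(K)^2/z^2\}. \tag{3}$$

Part **A** is the classical bound, and parts **B** and **C** are new. By (3), the asymptotically shortest band for $\bar f_T$ that is centered at $f_T$, has nonrandom constant width, and has uniform coverage $1-\alpha$, has half-width $\sqrt{\Lambda/\alpha}\,A(K)/(\sqrt Tb^n)$. The proof gives the same results when the supremum in $Z_T$ is restricted to the support of $f$.

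Each extremal process is geometrically phi-mixing, but with constants that depend on $T$. The theorem therefore does not conflict with the faster rates, or the sub-Gaussian tails, available under a fixed phi-mixing rate. It shows that those improvements cannot be deduced from pairwise correlations.

## 3 Worst-Case Risk and Optimal Kernels

Let $\mathcal D_L$, $L>0$, consist of the compactly supported $C^2$ densities on $\mathbb R^n$ with $\max_{i,j}\|\partial_{ij}f\|_\infty\le L$. Put

$$R_T:=\sup_{f\in\mathcal D_L}\ \sup_{\mathcal P_\Lambda(f)}\mathbb E\|f_T-f\|_\infty .$$

**Theorem 2** (Exact Risk). *Suppose that Assumption 1 holds. If $A(K)<\infty$, then*
$$R_T\le\beta_T:=\frac{\sqrt\Lambda\,A(K)}{\sqrt T\,b^n}+\frac12L\sigma^2(K)b^2,\qquad\text{and}\qquad \frac{R_T}{\beta_T}\to1. \tag{4}$$
*If $A(K)=\infty$, then $T^{1/(n+2)}R_T\to\infty$.*

The quantity $\beta_T$ is the radius $\beta_{T,0}$ of [2], with $\Lambda$ as the dependence factor. That factor is printed in the denominator there, but the variance bound from which it comes places it in the numerator. Minimizing over the bandwidth gives

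$$\min_b\beta_T=\frac{n+2}2\big(L\,Q(K)\big)^{\frac n{n+2}}\Big(\frac\Lambda T\Big)^{\frac1{n+2}},\qquad Q(K):=\frac{A(K)^{2/n}\sigma^2(K)}n, \tag{5}$$

and the minimizing bandwidth satisfies Assumption 1.(ii).

Kernels are thus ranked by the dilation invariant functional $Q$. The Gaussian has $Q=1/(2\pi)$. The spherical Epanechnikov kernel has transform proportional to $\|\xi\|^{-n/2-1}J_{n/2+1}(2\pi\|\xi\|)$, which is integrable only for $n\le2$. For $n\ge3$ it therefore misses the rate $T^{-1/(n+2)}$, although it meets the kernel assumptions of [2].

Let $Q_n$ be the infimum of $Q$ over kernels satisfying Assumption 1.(i).

**Theorem 3** (Optimal Kernels).

**A.** *For every $n\ge1$, every probability density $K$ on $\mathbb R^n$ satisfies $Q(K)\ge\pi^{-2}e^{-3/n}$.*

**B.** *For all large $n$ there are strictly positive, continuous, radial probability densities $K_n$ on $\mathbb R^n$ with $\hat K_n=K_n$, such that $\sigma^2(K_n)/n\to\pi^{-2}$.*

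**C.** *$Q_n\to\pi^{-2}$, and the limit is attained along smooth, radial, compactly supported kernels.*

By (5), letting first $T$ and then $n$ grow, the Gaussian kernel needs $(\pi/2+o(1))^n$ times as many observations as these kernels for the same worst-case risk. The comparison is among nonnegative kernel estimators. We do not identify a minimizer for fixed $n$.

Theorem 3 also applies to an older problem. A continuous density $K$ with $\hat K\ge0$ has the adjoint density $\tilde K:=\hat K/K(0)$. Define the normalized Laue constant by

$$\lambda_n:=\inf_K\,4\pi^2\sigma^2(K)\sigma^2(\tilde K)/n^2,$$

so that Gaussians give the value $1$. Dreier, Ehm, Gneiting and Richards [7] proved $0.543<\lambda_1<0.85024$ and gave multivariate estimates; see [13] for recent work on the line. We know of no previous determination of the limit.

Since $A(K)A(\tilde K)=1$, the product above equals $4\pi^2Q(K)Q(\tilde K)$. Parts **A** and **B** therefore give

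$$\lambda_n\ge\frac4{\pi^2}e^{-6/n},\qquad\lim_{n\to\infty}\lambda_n=\frac4{\pi^2}.$$

## 4 Proofs

The lower bounds in Theorems 1 and 2 come from the following lemma. It places at a random location a bump on which $K$ nearly attains its Fourier norm, and offsets the resulting correlations by stratified sampling. The duality involved is analogous to Bennett's [4] for orthogonal series. Controlling exchangeable laws through the moments of their counts is a standard device (see [3]).

**Lemma 1.** *In the setting of Theorem 1, let $0<a<A(K)$, let $\zeta\ge0$ be a bounded random variable with $\mathbb E\zeta^2=1$, and let $e_T:\mathbb R^n\to\{-1,1\}$ be Borel. For all large $T$ there is a geometrically phi-mixing process in $\mathcal P_\Lambda(f)$, defined jointly with a copy of $\zeta$ and a vector $Y$ of density $f$, such that*
$$\mathbb E\big[\zeta\,e_T(Y)\sqrt T\,b^n\big(f_T(Y)-\bar f_T(Y)\big)\big]\ge\sqrt\Lambda\,a. \tag{6}$$

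*Proof. Step 1: the bump and the cells.* The function $\hat K$ is real, even and continuous. Choose a real even $g\in C_c^\infty(\mathbb R^n\setminus\{0\})$ with $\|g\|_\infty<1$ and $\int g\hat K>a$. Its inverse transform is real and has integral zero. Approximating that function in $L_1$ gives a real $\psi\in C_c^\infty$ with

$$\int\psi=0,\qquad\|\hat\psi\|_\infty\le1,\qquad\int\psi K>a.$$

Put $\psi_b:=b^{-n}\psi(\cdot/b)$ and $C_\psi:=\sqrt n\,\mathrm{Lip}(K)\|\psi\|_1$. Fix $\eta\in(0,1)$ with $(1-\eta)^3(\int\psi K-C_\psi\eta)>a$, and fix an integer $M>1/\eta$. Set $m:=\lfloor T/M\rfloor$. Choose $\tau>0$ such that $S:=\{f\ge2\tau\}$ has probability at least $1-\eta$.

Let $B_1,\dots,B_J$ be the cubes of a grid of mesh $\eta b$ that meet $S+b\,\mathrm{supp}\,\psi$, and let $B_0$ be the rest of $\mathbb R^n$. For small $b$ these cubes lie in $\{f\ge\tau\}$, so $B_0$ contains the nonempty open set $\{0<f<\tau\}$. Hence $J=O(b^{-n})$, and the masses $p_j:=\int_{B_j}f$ satisfy $\min_jp_j\ge c_0b^n$ for some $c_0>0$. Write $\Sigma:=\mathrm{diag}(p)-pp^\top$.

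Let $Y$ have density $f$ and be independent of $\zeta$. Define

$$V_j^0:=\sqrt{\Lambda Mm}\;\zeta\,e_T(Y)\mathbf 1_S(Y)\int_{B_j}\psi_b(x-Y)\,dx,\qquad V:=V^0-\mathbb EV^0 .$$

The coordinates of $V$ sum to zero, and $V_0^0=0$. Uniformly in $j$, we have $|V_j|=O(\sqrt T)$ and $|\mathbb EV_j^0|=O(\sqrt Tb^n)$.

Identify $v\in\mathbb R^{J+1}$ with a function that is constant on the cells, and suppose $p\cdot v=0$. Then $w:=v\sqrt f$ has $\|w\|_2^2=v^\top\Sigma v$. Uniformly over $y\in S$ and $x\in y+b\,\mathrm{supp}\,\psi$, we have $\sqrt{f(y)}\,v(x)=(1+o(1))w(x)$. Plancherel's theorem and Young's inequality give

$$\mathbb E(v\cdot V^0)^2=\Lambda Mm\int_Sf(y)\Big(\int v(x)\psi_b(x-y)dx\Big)^2dy\le\Lambda Mm\big(\|\hat\psi\|_\infty+o(1)\|\psi\|_1\big)^2\|w\|_2^2 .$$

Both $\mathrm{Cov}(V)$ and $\Sigma$ annihilate constant vectors, so

$$\mathrm{Cov}(V)\preceq(1+o(1))\Lambda Mm\,\Sigma. \tag{7}$$

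*Step 2: integer counts.* We round by triangular dithering (see [15]). Let $s$ be real, and let $U,U'$ be independent and uniform on $[-\frac12,\frac12]$. Write $s=k+\delta$ with $k$ an integer and $|\delta|\le\frac12$. The integer nearest to $s+U+U'$ equals $k\pm1$ with probability $\frac12(\frac12\pm\delta)^2$, and equals $k$ otherwise. It therefore has mean $s$ and variance $1/4$.

Given $z\in\mathbb R^{J+1}$ with sum $m$, round its $J$ proper partial sums independently in this way and take differences. The result is an integer vector $N(z)$ with sum $m$, mean $z$, and $|N_j(z)-z_j|\le3$. Its covariance matrix $\mathsf R$ does not depend on $z$, and

$$v^\top\mathsf Rv=\frac14\sum_{j<J}(v_{j+1}-v_j)^2\le\sum_j(v_j-p\cdot v)^2\le\frac{v^\top\Sigma v}{\min_jp_j}.$$

By (7) and $Tb^n\to\infty$, for large $T$,

$$\Delta:=\Lambda Mm\,\Sigma-M\mathsf R-(1-\eta)\mathrm{Cov}(V)\succeq0. \tag{8}$$

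Let $V':=\eta^{-1/2}\Delta^{1/2}\varepsilon$, where $\varepsilon$ is an independent vector of independent signs. Its coordinates sum to zero, and $|V_j'|\le\sqrt{(J+1)\Lambda Tp_j/\eta}$. Using an independent coin, let $V^*$ equal $V$ with probability $1-\eta$ and $V'$ otherwise. Since $\sqrt Tb^n\to\infty$, we have $|V_j^*|+3\le mp_j$ for all $j$ when $T$ is large. Thus both $N(mp)$ and $N(mp+V^*)$ are nonnegative.

*Step 3: the process.* Given a count vector $N$, form a block of $m$ observations as follows. Arrange $N_j$ copies of each label $j$ in uniformly random order. Then replace each label $j$, independently, by a draw from $f$ conditioned on $B_j$. A *special* block uses the counts $N(mp+V^*)$, and an *ordinary* block uses $N(mp)$. In either case each observation has density $f$.

A cycle consists of a special block, then $M-1$ ordinary blocks, and then, with probability $1/2$, one extra draw from $f$. Take a stationary renewal process on $\mathbb Z$ with equiprobable gaps $Mm$ and $Mm+1$, and fill its gaps with independent blocks and extra draws in this pattern. The resulting process is stationary.

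The label string of the current cycle, together with the position in it, is a finite irreducible aperiodic Markov chain. Given this chain, the observations are independent, with laws determined by the current state. The process is therefore geometrically phi-mixing.

Let $g,h$ be square integrable, and let $\bar g,\bar h$ be the vectors of their conditional means on the cells. Two distinct positions in a block with counts $N$ carry the labels $j,l$ with probability $\mathbb E[N_jN_l-\delta_{jl}N_j]/(m(m-1))$. The covariance of $g$ and $h$ at those positions is thus

$$\frac{\bar g^\top(\mathrm{Cov}(N)-m\Sigma)\bar h}{m(m-1)} .$$

By (8), the count covariances of the $M$ blocks in a cycle sum to $\Lambda Mm\Sigma$. Put $\mu:=Mm+\frac12$. For each of the $M$ block positions in a cycle, the times $0$ and $k\ge1$ fall together in such a block with probability $(m-k)_+/\mu$. Different blocks are independent, so

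$$\mathrm{Cov}(g(x_0),h(x_k))=\frac{(m-k)_+}\mu\cdot\frac{M(\Lambda-1)}{m-1}\,\bar g^\top\Sigma\bar h .$$

Hence $\rho_k\le(\Lambda-1)(m-k)_+/(m(m-1))$. These bounds sum to $(\Lambda-1)/2$, so the process lies in $\mathcal P_\Lambda(f)$.

*Step 4: the deviation.* Take $(Y,\zeta)$ from the first special block that starts at a positive time. Let $\pi_T$ be the expected fraction of this block that lies in $\{1,\dots,T\}$. Its starting time takes each value in $\{1,\dots,Mm\}$ with probability $1/\mu$. So $\pi_T\ge(M-1)m/\mu\ge1-\eta$ for large $T$.

Let $k_j(y)$ be the conditional mean of $K((x-y)/b)$ on $B_j$. Given the renewal process and $(Y,\zeta)$, all observations outside this block have density $f$. Also, $V'$ is centered. Therefore

$$\mathbb E\big[Tb^n(f_T(Y)-\bar f_T(Y))\,\big|\,Y,\zeta\big]=\pi_T(1-\eta)\sum_jV_jk_j(Y). \tag{9}$$

The decay of $K$ gives $\sum_{j\ge1}k_j(y)=O(1)$ uniformly in $y$. Replacing $V$ by $V^0$ thus changes (9) by $O(\sqrt Tb^n)=o(\sqrt T)$. On each cube, $K((x-Y)/b)$ differs from $k_j(Y)$ by at most $\eta\sqrt n\,\mathrm{Lip}(K)$. Hence

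$$e_T(Y)\sum_jV_j^0k_j(Y)\ge\sqrt{\Lambda Mm}\;\zeta\,\mathbf 1_S(Y)\Big(\int\psi K-C_\psi\eta\Big).$$

Multiply (9) by $\zeta e_T(Y)/\sqrt T$ and take expectations. The left side of (6) is at least $\sqrt\Lambda(1-\eta)^3(\int\psi K-C_\psi\eta)-o(1)$, which exceeds $\sqrt\Lambda a$ for large $T$. □

**Proof of Theorem 1.** For **A** we may assume $A(K)<\infty$. Fourier inversion gives

$$Z_T\le\int|\hat K(\xi)|\,\Big|T^{-1/2}\sum_{t=1}^T\big(e^{2\pi i\xi\cdot x_t/b}-\mathbb Ee^{2\pi i\xi\cdot x_t/b}\big)\Big|\,d\xi .$$

Treating real and imaginary parts separately, the second factor has second moment at most $\Lambda$. Minkowski's inequality yields (1). Part **B** follows from (1) and Lemma 1 with $\zeta=1$.

For **C**, put $D:=\sqrt\Lambda A(K)$. Necessity follows from (1) and Fatou's lemma. Conversely, for the processes of Lemma 1, (1) and (6) give

$$\mathbb E(Z_T-D\zeta)^2\le2D^2-2D\,\mathbb E[\zeta Z_T]\le2D(D-\sqrt\Lambda a),$$

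which is arbitrarily small for $a$ near $A(K)$.

Any law on $[0,\infty)$ with second moment at most $D^2$ is a weak limit of laws of such variables $D\zeta$. To see this, truncate it, and then move a small mass to a point chosen to make the second moment exactly $D^2$. A diagonal argument proves sufficiency.

The upper bound in (3) is Markov's inequality. For the lower bound, use the law on $\{0,z'\}$ with mass $\min\{1,D^2/z'^2\}$ at $z'$, and let $z'\downarrow z$. □

**Proof of Theorem 2.** Let $U$ have density $K$, and put $\sigma_i^2:=\mathbb EU_i^2$. Pass from $f(y)$ to $f(y+bU)$ one coordinate at a time. Since $K$ is even in each coordinate, the $i$-th increment has mean at most $Lb^2\sigma_i^2/2$ in absolute value. Together with (1), this proves $R_T\le\beta_T$.

For fixed $f\in\mathcal D_L$, Taylor's formula gives $\bar f_T-f=\frac12b^2\sum_i\sigma_i^2\partial_{ii}f+o(b^2)$ uniformly. Apply Lemma 1 with $\zeta=1$ and with $e_T$ the sign of $\bar f_T-f$. For every $0<a<A(K)$ and all large $T$,

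$$R_T\ge\mathbb E\big[e_T(Y)(f_T(Y)-f(Y))\big]\ge\frac{\sqrt\Lambda\,a}{\sqrt Tb^n}+\frac{b^2}2\Big(\int f\,\Big|\sum_i\sigma_i^2\partial_{ii}f\Big|-o(1)\Big).$$

It remains to make the last integral close to $L\sigma^2(K)$. Given a small $\eta>0$, choose:

- a smooth density $f_0\in\mathcal D_{\eta L}$, which is possible by dilation;
- a smooth $\chi$ with values in $[0,1]$, compactly supported in $\{f_0>0\}$, with $\int\chi f_0\ge1-\eta$;
- a smooth $1$-periodic $w$ with $|w''|\le1$ and $\int_0^1|w''|\ge1-\eta$.

Let $f$ be the normalization of

$$f_0(y)+(1-2\eta)L\,\epsilon^2\chi(y)\,w\big((y_1+\dots+y_n)/\epsilon\big).$$

Then $\partial_{ij}f=\partial_{ij}f_0+(1-2\eta)L\chi w''+O(\epsilon)$ for all $i,j$. For small $\epsilon$ we have $f\in\mathcal D_L$, and periodic averaging shows that the integral is at least $(1-6\eta)L\sigma^2(K)$.

If $A(K)<\infty$, let $a\uparrow A(K)$ and $\eta\downarrow0$. If $A(K)=\infty$, minimize the lower bound over $b$ as in (5), and let $a\to\infty$. □

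**Proof of Theorem 3.** *Preliminaries.* Write $\mathcal M_g(s):=\int g(u)\|u\|^{-s}du$. The Gaussian $e^{-\pi\|u\|^2}$ has transform

$$G(s):=\pi^{s/2}\,\Gamma\big(\tfrac{n-s}2\big)\big/\Gamma\big(\tfrac n2\big).$$

For $K\in L_1$ and $0<\Re s<n$, whenever both integrals converge absolutely,

$$\frac{\mathcal M_K(s)}{G(s)}=\frac{\mathcal M_{\hat K}(n-s)}{G(n-s)}. \tag{10}$$

This follows by integrating the identity $\int Ke^{-\pi v\|u\|^2}du=v^{-n/2}\int\hat Ke^{-\pi\|\xi\|^2/v}d\xi$ against $v^{s/2-1}dv$.

Put $\ell(x):=e^{-nx}/(x(1-e^{-2x}))$ for $x>0$. We use repeatedly that $\frac1{2x}\le\frac1{1-e^{-2x}}\le\frac1{2x}+1$. The integral formula for the trigamma function reads $(\log G)''(s)=\int_0^\infty x^2e^{sx}\ell(x)dx$. For real $c<n$ and $d:=n-c$, it gives

$$D_c(t):=-\log\Big|\frac{G(c+it)}{G(c)}\Big|=\int_0^\infty(1-\cos tx)e^{cx}\ell\,dx\ge\frac12\int_0^{|t|}\arctan\frac vd\,dv\ge c_1\min\Big\{\frac{t^2}d,|t|\Big\}, \tag{11}$$

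where $c_1>0$ is absolute.

For $-n<\Re s<2n$ define the analytic function

$$\Phi(s):=\int_0^\infty(1-\gamma_s(x))\ell(x)\,dx,\qquad\gamma_s(x):=\frac{\cosh((s-n/2)x)}{\cosh(nx/2)} .$$

Then $\Phi(n-s)=\Phi(s)$ and $\Phi(0)=0$, and

$$\Re\Phi(c+it)=\Phi(c)+\int_0^\infty(1-\cos tx)\gamma_c\,\ell\,dx. \tag{12}$$

We have $|\gamma_s(x)|\le e^{|\Re s|x}$ always, and $|\gamma_s|\le1$ when $0\le\Re s\le n$. In that strip $\Re\Phi\ge0$, and on both of its edges $\Re\Phi=D_0(t)$.

Finally, $\Phi'(0)=\int_0^\infty x\tanh(nx/2)\ell\,dx$. Wallis' integral is $\int_0^\infty\tanh(x/2)e^{-x}x^{-1}dx=\log(\pi/2)$, and $\int_0^\infty\tanh(x/2)e^{-x}dx=2\log2-1<\frac12$. Therefore

$$\kappa\le\Phi'(0)\le\kappa+\frac1{2n},\qquad\kappa:=\frac12\log\frac\pi2. \tag{13}$$

*Proof of* **A**. We may assume that $A:=A(K)$ and $\sigma^2(K)$ are finite. Then $K$ and $\hat K$ are bounded and integrable, and $\mathcal M_K$ is analytic for $-2<\Re s<n$. Consider

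$$F(s):=A^{-s/n}e^{-\Phi(s)}\mathcal M_K(s)/G(s).$$

Use the left side of (10) for $\Re s\le n/2$ and the right side for $\Re s\ge n/2$. This shows that $F$ extends continuously to $0\le\Re s\le n$, and by Stirling's formula it grows at most exponentially there.

Since $|\mathcal M_K(it)|\le1$, $|\mathcal M_{\hat K}(it)|\le A$ and $|G(it)|=e^{-D_0(t)}$, we have $|F|\le1$ on both edges. The Phragmén–Lindelöf principle gives $|F|\le1$ throughout the strip. As $F(0)=1$, it follows that $F'(0)\le0$, that is,

$$\frac{\log A}n+\int K(u)\log\|u\|\,du\ \ge\ \frac12\frac{\Gamma'}\Gamma\Big(\frac n2\Big)-\frac12\log\pi-\Phi'(0).$$

By Jensen's inequality the integral is at most $\frac12\log\sigma^2(K)$. Using $(\Gamma'/\Gamma)(x)\ge\log x-1/x$ and (13), we obtain $\log(A^{2/n}\sigma^2(K))\ge\log(n/\pi^2)-3/n$.

*Proof of* **B**. Fix $\theta\in(0,1)$ and let $n$ be large. Constants below may depend on $\theta$ but not on $n$. Put $\Psi:=\log G+\theta\Phi$ and $H:=e^\Psi$.

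For $0\le c<n$ and $d=n-c$, the inequality $\gamma_c\le1\le e^{cx}$ and (11)–(12) give

$$\Re\Psi(c+it)-\Psi(c)\le-(1-\theta)D_c(t). \tag{14}$$

Differentiation under the integrals gives, when also $d\ge1$,

$$\Psi''(c)\asymp1/d,\qquad\sup_t|\Psi'''(c+it)|=O(d^{-2}). \tag{15}$$

It also gives $n\Psi''(0)\to(1-\theta)/2$, and $|\Psi''(s)|+|\Phi''(s)|=O(1/n)$ for $|\Re s|\le n/2$.

Let $y_0:=-\Psi'(0)$. By (13),

$$e^{2y_0}\sim\frac n{2\pi}\Big(\frac2\pi\Big)^\theta .$$

For $|c|\le\sqrt n$ and $t=\sqrt n\,\tau$, expand $\Psi$ around $it$ and use (11) and (14). For large $n$ this yields

$$\Re\Psi(c+it)+cy_0\le-(1-\theta)c_1\min\{\tau^2,\sqrt n|\tau|\}+C|\tau|+C\le C'-|\tau|. \tag{16}$$

By (14), (16) and Cauchy's theorem, the real continuous function

$$h(y):=\frac1{2\pi}\int H(c+it)e^{(c+it)y}dt$$

does not depend on $c\in[-\sqrt n,n)$. Fourier inversion gives $\int h(y)e^{-sy}dy=H(s)$ for $-\sqrt n<\Re s<n$. We shall turn $h$ into the density of $\log\|U\|$, where $U$ has the desired law.

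*Step 1: the bulk.* Let $g_n(z):=n^{-1/2}h(y_0+z/\sqrt n)$. Taking $c=\pm\sqrt n$ in (16) gives $|g_n(z)|\le Ce^{-|z|}$. Taking $c=0$ and using (15) and dominated convergence, $g_n$ converges pointwise to the $N(0,(1-\theta)/2)$ density.

*Step 2: bounded radii.* Let $\omega:=2\pi^{n/2}/\Gamma(n/2)$ and $K_0(r):=h(\log r)/(\omega r^n)$. Substitute $s=n-2w$, use the symmetry of $\Phi$, and move the contour across the pole at $w=0$:

$$\begin{aligned}K_0(r)&=\frac1{2\pi i}\int_{\Re w=1/2}\Gamma(w)e^{\theta\Phi(2w)}(\pi r^2)^{-w}dw\\&=1+\frac1{2\pi i}\int_{\Re w=-1/2}\Gamma(w)e^{\theta\Phi(2w)}(\pi r^2)^{-w}dw.\end{aligned} \tag{17}$$

To justify the move, note that for $|c|\le1$ and $n\ge2$ we have $\gamma_c\ell\le e^x\ell\le1/(2x^2)$. So (12) gives $\Re\Phi(c+it)\le C+\pi|t|/4$. By Stirling's formula, $\Gamma(w)e^{\theta\Phi(2w)}$ is then $O(e^{-(1-\theta)\pi|\Im w|/2})$ for $|\Re w|\le\frac12$ away from the pole, uniformly in $n$.

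The two forms of (17) show that $K_0$ is bounded and continuous on $[0,\infty)$, with $K_0(0)=1$. Moreover $\Phi(2w)\to2\kappa w$ pointwise. Dominated convergence in the second form, together with the Mellin inversion formula for $e^{-x}$, gives

$$K_0(r)\to\exp(-\pi e^{-2\theta\kappa}r^2)\quad\text{uniformly for bounded }r. \tag{18}$$

*Step 3: for large $n$, $h>0$ on $(-\infty,y_0]$.* Every $y\le y_0$ equals $-\Psi'(c)$ for some $c\in[0,n)$, because $\Psi'(c)\to\infty$ as $c\uparrow n$. Suppose that $h(y)\le0$ along a sequence of such pairs $(n,c)$ with $n\to\infty$. Passing to a subsequence, $d=n-c$ is either bounded or tends to infinity.

Suppose first that $d$ is bounded. On $[0,n]$ we have $|\Phi''|\le\int x^2\ell\,dx=O(1/n)$, so $\Phi'=O(1)$ there. Hence

$$y=\tfrac12(\Gamma'/\Gamma)(d/2)-\tfrac12\log\pi-\theta\Phi'(c)$$

is bounded above. Then $h(y)\le0$ contradicts (18).

Suppose next that $d\to\infty$. We have

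$$h(y)=\frac{H(c)e^{cy}}{2\pi}\int\exp\big(\Psi(c+it)-\Psi(c)-it\Psi'(c)\big)\,dt .$$

Put $t=\tau/\sqrt{\Psi''(c)}$. By (15) the integrand tends to $e^{-\tau^2/2}$. By (11) and (14) it is dominated by $\exp(-c_2\min\{\tau^2,|\tau|\})$ for some $c_2>0$. So $h(y)>0$ eventually, which is again a contradiction.

*Step 4: positivity everywhere.* Beyond $y_0$ the function $h$ may change sign. We remove these sign changes by averaging dilations in a way that respects Fourier duality. (A related comparison of a positive part with an oscillating tail appears in [5].) Let $\alpha:=\sqrt n/2$, and put

$$q_1(y):=\alpha e^{-\alpha y}\mathbf 1_{y>0},\qquad q_2(y):=(n+\alpha)e^{(n+\alpha)y}\mathbf 1_{y<0},\qquad q:=q_1*q_2 .$$

For $-\alpha<\Re s<n+\alpha$,

$$W(s):=\int q(y)e^{-sy}dy=\frac{\alpha(n+\alpha)}{(\alpha+s)(n+\alpha-s)}=W(n-s).$$

Now $(h*q_1)(y)=\alpha e^{-\alpha y}\int_{-\infty}^ye^{\alpha v}h(v)\,dv$. For $y\le y_0$ this is positive by Step 3. For $y>y_0$ the integral is at least

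$$e^{\alpha y_0}\Big(\int_{-\infty}^0e^{z/2}g_n(z)\,dz-\int_0^\infty e^{z/2}\max\{-g_n(z),0\}\,dz\Big).$$

By Step 1, the first integral has a positive limit and the second tends to zero. Thus for large $n$ we have $h*q_1>0$, and hence $h*q>0$, on all of $\mathbb R$. Define

$$K(u):=\int K_0(e^{-y}\|u\|)e^{-ny}q(y)\,dy .$$

Since $W(n)=1$, this function is bounded and continuous, with $K(0)=1$. For $u\ne0$ it equals $(h*q)(\log\|u\|)/(\omega\|u\|^n)$, which is positive. Therefore $\mathcal M_K=HW$ on $-\alpha<\Re s<n$, and in particular

$$\int K=H(0)W(0)=1,\qquad\sigma^2(K)=H(-2)W(-2)\sim e^{2y_0}\sim\frac n{2\pi}\Big(\frac2\pi\Big)^\theta .$$

Since $\hat K\in L_2\cap L_\infty$, identity (10) applies for $0<\Re s<n/2$. The ratio $\mathcal M_K/G=e^{\theta\Phi}W$ is invariant under $s\mapsto n-s$. Hence $\mathcal M_{\hat K}(n-s)=\mathcal M_K(n-s)$ on that strip. Both functions are radial and continuous, so uniqueness of Mellin transforms gives $\hat K=K$. Letting $\theta\uparrow1$ sufficiently slowly with $n$ proves **B**.

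*Proof of* **C**. The densities in **B** have $A(K_n)=1$. Let $\chi\ge0$ be smooth, radial and compactly supported, with $\hat\chi\ge0$ and $\chi(0)=1$; a normalized convolution square will do. Multiply $K_n$ by $\chi(\cdot/R)$, and convolve the product with the probability density proportional to $\chi(R\,\cdot)$. Neither operation increases $A$.

As $R\to\infty$, the mass and second moment of the result tend to those of $K_n$. After normalization we obtain smooth, radial, compactly supported kernels with $\limsup_{R\to\infty}Q\le\sigma^2(K_n)/n$. Together with **A**, this proves **C**. □
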